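\documentclass[final,1p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Ext}{L_{\mathrm{Ext}}}
\newcommand{\Int}{L_{\mathrm{Int}}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\begin{frontmatter}

\title{Size-independent inference beyond projectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Projective families of distributions combine two properties: their marginals can be computed independently of the size of the input database, and their worlds can be generated by a local rule from independent random variables.
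We ask whether the first property forces an approximate form of the second.
If inference may inspect a bounded random sample of the database, it does: the families admitting such inference are exactly those whose marginals are approximated on large domains by projective families with randomly interpreted constants.
If inference may inspect a bounded neighbourhood of the query, it does on hereditary classes of subexponential growth that are closed under disjoint unions.
Our main result is that it fails on general sparse input.
For every $d\geq 9$ we construct a Markov logic network with a single formula whose marginals, on every input graph of maximum degree at most $d$, are determined by the $R$-neighbourhood of the query up to an error exponentially small in $R$.
Nevertheless, every local generative model of any radius misses the probability of one fixed query by a constant, already on trees.
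Among bounded-degree classes closed under topological minors and disjoint unions, such a separation occurs exactly for those containing all trees of maximum degree three.
It also follows that for $d\geq 9$ the Bernoulli graphing of the $d$-regular tree is not the local--global limit of any sequence of finite graphs.
\end{abstract}

\begin{keyword}
Projectivity \sep Structured input \sep Markov logic networks \sep Local algorithms \sep Factors of i.i.d. \sep Graph limits
\end{keyword}

\end{frontmatter}

\section{Introduction}

A statistical relational model is written once and then applied to databases of any size.
Its usefulness on large databases depends on whether a question about a few individuals can be answered without processing all the others.
The best understood guarantee of this kind is \emph{projectivity}, which requires that the probability of a query stays the same when further individuals are added \cite{ShaliziR13,JaegerS18}.

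Weitk\"amper \cite{Weitkaemper23} extended projectivity to models that take a database as input.
He observed that marginal inference then takes constant time, and, building on Jaeger and Schulte \cite{JaegerS20}, he proved that every projective family has an Aldous--Hoover--Kallenberg (AHK) representation.
This means that its worlds can be generated by attaching independent random numbers to sets of individuals and deciding each atom from the data and the random numbers of its own arguments.
So a condition on \emph{inference} yields a \emph{generative model}.

He also showed that this comes at a price.
In a projective family, binary input relations have no influence on unary output relations, which rules out even the simplest model of an infection on a contact network.
Yet many such models do admit inference at a cost independent of the domain size.

\begin{example}\label{lead}
Let the input be a contact network and let the output be the set of individuals who fall ill.
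\begin{enumerate}[label=\alph*]
\item\label{dense} In a dense network, let the risk of an individual be the proportion of the population that they are in contact with. This can be estimated from a random sample of bounded size.
\item\label{sparse} In a network of bounded degree, let the illness appear spontaneously and then pass along contacts for a fixed number of rounds. The risk of an individual can be computed from a bounded neighbourhood.
\item\label{undirected} In a network of bounded degree, let a Markov logic network with a small weight reward contacts for having the same state. No generative process is specified, but a bounded neighbourhood still determines the risk to any given accuracy.
\end{enumerate}
\end{example}

This raises the question of whether the representation theorem is an instance of a general principle.
Can every family with size-independent inference be approximated by a generative model that has the same limited access to the database?
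If so, a modeller who needs such inference would lose nothing by using only generative formalisms of this kind.

We answer the question for both forms of access in Example \ref{lead}.
For random samples the principle holds, and projectivity itself is the only source of size-independent inference: it suffices to add finitely many constants and to interpret them at random (Theorem \ref{landmarks}).
For neighbourhoods it holds on classes of subexponential growth, such as time lines and grids, under mild closure assumptions (Theorem \ref{growth}).

Our main result, Theorem \ref{main}, is that the principle fails on general input of bounded degree.
We give a Markov logic network whose marginals are local, with an exponential rate, on \emph{every} input graph obeying the degree bound and at \emph{every} non-negative weight.
At large weight it stays at a constant distance from all local generative models, whatever their radius, even on trees.
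The network rewards the solutions of a sparse system of equations over a large finite field.
Cancellation in character sums makes the marginals local, and the rigidity of the solutions obstructs local generation.
For classes closed under topological minors and disjoint unions, this locates the boundary of the principle exactly (Corollary \ref{boundary}).

Finally, we pass to infinite domains.
Hatami, Lov\'asz and Szegedy \cite{HatamiLS14} conjectured that the colourings of large random regular graphs have the same local statistics as those produced by local algorithms on the regular tree.
Gamarnik and Sudan \cite{GamarnikS17} refuted this for large degrees.
We show that for every degree $d\geq 9$, no sequence of finite graphs at all has this property (Corollary \ref{graphing}).

\section{Preliminaries}

We follow the terminology of \cite{Weitkaemper23} and collect the external results used in the proofs.

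\subsection{Logical preliminaries}

Vocabularies are finite and consist of relation symbols of positive arity, except where constants are added explicitly.
We consider an extensional vocabulary $\Ext$ and an intensional vocabulary $\Int\supseteq\Ext$.
A \emph{database} is a finite $\Ext$-structure $\D$, and a \emph{world} over $\D$ is an expansion of $\D$ to $\Int$.
A class of databases is \emph{hereditary} if it is closed under isomorphisms and substructures.

Let $\X$ be a structure and $\vec a=(a_1,\dots,a_k)$ a tuple of its elements, possibly with repetitions.
We write $\X[\vec a]$ for the structure on $\{1,\dots,k\}$ in which $S(i_1,\dots,i_r)$ holds if and only if $S(a_{i_1},\dots,a_{i_r})$ holds in $\X$.

The \emph{Gaifman graph} of $\D$ joins two distinct elements if they occur together in a true atom.
Degrees and distances refer to this graph.
The \emph{neighbourhood} $N_R(\vec a)$ is the substructure of $\D$ on the elements at distance at most $R$ from some entry of $\vec a$.
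A true atom with an argument at distance less than $R$ from $a_i$ lies entirely in $N_R(\vec a)$, so distances up to $R$ from $a_i$ are the same in $\D$ and in $N_R(\vec a)$.
Graphs are simple and undirected, and are regarded as databases with one binary relation $E$.
The infinite $d$-regular tree is denoted by $T_d$.

\subsection{Probabilistic preliminaries}

A \emph{family of distributions} $(P)$ on a class of databases assigns to each $\D$ in the class a distribution $P_\D$ on the worlds over $\D$.
\emph{All families in this paper are invariant under isomorphisms of databases.}
We write $P_\D[\vec a]$ for the distribution of $\X[\vec a]$ when $\X$ is drawn from $P_\D$.
It records the probabilities of all quantifier-free queries about $\vec a$.
The total variation distance is written $\lVert\cdot\rVert$.

We use the bounded differences inequality \cite{McDiarmid89}: a function of $n$ independent random variables that changes by at most $K$ when one of them is changed exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/(nK^2))$.
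We also use the standard bound $(ed)^j$ on the number of connected $j$-element vertex sets containing a given vertex in a graph of maximum degree at most $d$.
Two further results are needed.
The first combines the expansion of small sets in random regular graphs \cite[Section 4.6]{HooryLW06} with the fact that such graphs have any prescribed girth with probability bounded away from zero \cite{Bollobas80}.

\begin{proposition}\label{sparsegraphs}
For every $d\geq 3$ there is a $\rho\in(0,1/5]$ with the following property.
For every $t$ there are $d$-regular graphs of girth greater than $t$, with arbitrarily large numbers $n$ of vertices, in which every set of $h\leq\rho n$ vertices spans at most $11h/10$ edges.
\end{proposition}

The second is a special case of Weil's bound for exponential sums \cite{Weil48,CochraneP06}.

\begin{proposition}\label{weil}
Let $p$ be an odd prime and $\chi(x)=\exp(2\pi i x/p)$. If $\alpha_1,\dots,\alpha_4\in\F_p$ are not all zero, then
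\[\Big\lvert\sum_{s\in\F_p^\times}\chi\big(\alpha_1 s+\alpha_2 s^2+\alpha_3 s^{-1}+\alpha_4 s^{-2}\big)\Big\rvert\leq 4\sqrt p.\]
\end{proposition}

\subsection{Statistical relational artificial intelligence}

A family $(P)$ is \emph{projective} if $P_{\D'}[\vec a]=P_\D[\iota(\vec a)]$ for every embedding $\iota:\D'\hookrightarrow\D$ and every tuple $\vec a$ in $\D'$.
As in \cite{Weitkaemper23}, this definition also applies when $\Ext$ contains constants, which embeddings must then preserve.

A \emph{Markov logic network} (MLN) \cite{RichardsonD06} is a finite set of quantifier-free $\Int$-formulas $\psi_i$ with real weights $\omega_i$.
On input $\D$ it gives a world $\X$ over $\D$ a probability proportional to $\exp(\sum_i\omega_i n_i(\X))$, where $n_i(\X)$ counts the tuples satisfying $\psi_i$ in $\X$.

\section{Inference from samples}\label{Samples}

\emph{In this section, families are defined on all databases.}
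Consider an inference procedure that is not told the domain size, draws a bounded number of random elements and reads the atoms among these and the elements of the query.

\begin{definition}
A family $(P)$ \emph{admits inference from samples} if for all $k$ and $\varepsilon>0$ there are an $m$ and a map $f$ from $\Ext$-structures on $\{1,\dots,k+m\}$ to distributions on $\Int$-structures on $\{1,\dots,k\}$ such that
\[\E\,\big\lVert f(\D[\vec a\vec b])-P_\D[\vec a]\big\rVert\leq\varepsilon\]
for all sufficiently large $\D$ and all $k$-tuples $\vec a$ of distinct elements.
Here $\vec b$ is a uniformly random $m$-tuple of distinct elements outside $\vec a$.
\end{definition}

\begin{definition}
Add constants $c_1,\dots,c_M$ to both vocabularies and let $(Q)$ be a projective family for the enlarged vocabularies.
The \emph{landmark family} $(\overline Q)$ is obtained on input $\D$ by interpreting the constants independently and uniformly at random, drawing a world from $Q_{(\D,\vec c)}$ and forgetting the constants.
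\end{definition}

\begin{example}
The clause \texttt{ill(X) :- contact(X,c)} defines a projective family with one constant.
In its landmark family, each individual has the risk prescribed in Example \ref{lead}.\ref{dense}.
The constant turns a binary atom into a unary one, and so escapes the restriction on arities in \cite[Corollary 2]{Weitkaemper23}.
\end{example}

\begin{theorem}\label{landmarks}
A family $(P)$ admits inference from samples if and only if for all $k$ and $\varepsilon>0$ there is a landmark family $(\overline Q)$ such that $\lVert P_\D[\vec a]-\overline Q_\D[\vec a]\rVert\leq\varepsilon$ for all sufficiently large $\D$ and all $k$-tuples $\vec a$ of distinct elements.
\end{theorem}

\begin{proof}
Suppose that such landmark families exist.
By projectivity, $Q_{(\D,\vec c)}[\vec a]$ is determined by the substructure on $\vec a\vec c$.
Its average over $t$ independent choices of $\vec c$ has expected distance $O(t^{-1/2})$ from $\overline Q_\D[\vec a]$, with a constant depending only on $k$ and $\Int$.
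As $\D$ grows, the $tM$ chosen elements are distinct and outside $\vec a$ with probability tending to one.
So $(P)$ admits inference from samples.

For the converse, fix $M$.
Given $\D$ and an $M$-tuple $\vec c$ in $\D$, add new elements $(i,j)$ for $i\leq M$ and $j\leq N$.
Let $q$ fix the old elements and send $(i,j)$ to $c_i$.
Define a database $\D^N$ extending $\D$ by letting $S(\vec x)$ hold if and only if $S(q(\vec x))$ holds in $\D$.

Let $\vec a$ be any tuple of distinct elements of $\D$, and choose $m$ and $f$ for its length and an accuracy $\varepsilon$.
As $N\to\infty$, the distribution of $\D^N[\vec a\vec b]$ tends to that of $\D[\vec a\,c_{i_1}\dots c_{i_m}]$, where $i_1,\dots,i_m$ are independent and uniform in $\{1,\dots,M\}$.
Hence every limit point $\nu$ of the sequence $P_{\D^N}[\vec a]$ satisfies
\begin{equation}\label{blowup}
\big\lVert\nu-\E_{i_1,\dots,i_m}\,f(\D[\vec a\,c_{i_1}\dots c_{i_m}])\big\rVert\leq\varepsilon.
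\end{equation}
Since $\varepsilon$ is arbitrary, the sequence converges and its limit depends only on $\D[\vec a\vec c]$.
Let $Q_{(\D,\vec c)}$ be the limit of the restrictions of $P_{\D^N}$ to $\D$.
An embedding that preserves the constants preserves $\D[\vec a\vec c]$, so $(Q)$ is projective.

Now fix $k$ and $\varepsilon$ with corresponding $m$ and $f$, and take $M\geq m^2/\varepsilon$.
Let $\D$ have $n$ elements and let $\vec c$ be random.
The distribution of $(c_{i_1},\dots,c_{i_m})$ is within $m^2/M+(k+m)^2/n$ of that of a uniform tuple of distinct elements outside $\vec a$.
Averaging \eqref{blowup} over $\vec c$ therefore gives
\[\big\lVert\overline Q_\D[\vec a]-P_\D[\vec a]\big\rVert\leq 2\varepsilon+m^2/M+(k+m)^2/n\leq 4\varepsilon\]
for all sufficiently large $n$.
\end{proof}

\section{Inference from neighbourhoods}\label{Neighbourhoods}

In a sparse database, a random sample almost never meets the contacts of a given individual, and inference has to follow the relations instead.
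\emph{From now on, families are defined on a hereditary class of databases of bounded degree.}

\begin{definition}
A family $(P)$ is \emph{local} if for all $k$ and $\varepsilon>0$ there is an $R$ such that
\[\big\lVert P_\D[\vec a]-P_{N_R(\vec a)}[\vec a]\big\rVert\leq\varepsilon\]
for all $\D$ in the class and all $k$-tuples $\vec a$.
\end{definition}

The size of $N_R(\vec a)$ is bounded independently of $\D$, so a local family admits approximate inference at a cost independent of the domain size.
Projectivity is the case in which one can always take $R=0$ and $\varepsilon=0$.
We relax AHK representations in the same way.

\begin{definition}
Attach independent uniform random variables $U_A\in[0,1]$ to all sets $A$ of domain elements, including the empty set.
A \emph{generator of radius $R$} decides each atom $S(\vec a)$ with $S\in\Int\setminus\Ext$ by a measurable, isomorphism-invariant function of
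\[\big(N_R(\vec a),\ \vec a,\ (U_A)_{A\subseteq N_R(\vec a)}\big).\]
We write $(\Gamma)$ both for a generator and for the family it induces.
A family $(P)$ is \emph{locally generated} if for all $k$ and $\varepsilon>0$ there is a generator $(\Gamma)$ with $\lVert P_\D[\vec a]-\Gamma_\D[\vec a]\rVert\leq\varepsilon$ for all $\D$ in the class and all $k$-tuples $\vec a$.
\end{definition}

A uniform variable can be split into countably many independent ones, and the variables attached to singletons almost surely order the domain.
A generator can therefore use any finite number of independent families of random variables, indexed by sets or by tuples.
A generator defined on one class extends to any larger class by returning `false' on the remaining neighbourhoods.

\begin{example}
Generators of radius $0$ are AHK representations.
Example \ref{lead}.\ref{sparse} is a generator whose radius is the number of rounds.
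So is any non-recursive probabilistic logic program in which every variable of a clause is linked to a head variable by a chain of positive extensional atoms.
Further examples are message-passing networks of fixed depth with random node features, and randomised distributed algorithms that run for a fixed number of rounds on an anonymous network, with or without shared randomness.
\end{example}

A generator of radius $R$ satisfies $\Gamma_\D[\vec a]=\Gamma_{N_R(\vec a)}[\vec a]$, so every locally generated family is local.
The converse would be the representation theorem for sparse input.
It holds if neighbourhoods grow slowly.
Say that a class has \emph{subexponential growth} if $\lvert N_R(a)\rvert\leq g(R)$ throughout the class, for a non-decreasing function $g$ with $(\ln g(R))/R\to 0$.

\begin{theorem}\label{growth}
On a hereditary class of subexponential growth that is closed under disjoint unions, every local family is locally generated.
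\end{theorem}

\begin{proof}
Fix $k$ and $\varepsilon$, let $R_0$ be given by locality and put $R=R_0+1$.
We use the random partition of Calinescu, Karloff and Rabani \cite{CalinescuKR05}.
For a large integer $T$, draw $r$ uniformly from $\{R+1,\dots,R+T\}$ using $U_\emptyset$, and give the elements independent uniform priorities.
The \emph{centre} of $a$ is the element of highest priority in $N_r(a)$.
A \emph{piece} is the substructure on all elements with a given centre.

If the element of highest priority in $N_{r+R}(a)$ lies in $N_{r-R}(a)$, then it is the centre of every element of $N_R(a)$.
Using $1-x\leq\ln(1/x)$ and telescoping, the probability that $N_R(a)$ is not contained in a single piece is at most
\[\frac1T\sum_{r=R+1}^{R+T}\ln\frac{\lvert N_{r+R}(a)\rvert}{\lvert N_{r-R}(a)\rvert}\leq\frac{2R}{T}\ln g(T+2R).\]
Choose $T$ so that this is at most $\varepsilon/k$.

Let $\D^*$ be the disjoint union of $\lceil k^2/\varepsilon\rceil$ copies of each isomorphism type in the class with at most $g(R+T)$ elements.
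Using fresh global randomness, draw a world $\X^*$ from $P_{\D^*}$.
Using fresh randomness at its centre, each piece chooses uniformly one of its copies in $\D^*$ and an isomorphism onto that copy.
Together these define a map $\iota$ from $\D$ to $\D^*$.
Let an atom $S(\vec a)$ with $S\notin\Ext$ be true if and only if $S(\iota(\vec a))$ is true in $\X^*$.
This is a generator of radius $3(R+T)$.

Let $\vec a$ be a $k$-tuple.
With probability at least $1-2\varepsilon$, every $N_R(a_i)$ lies in a single piece and different pieces meeting $\vec a$ choose different copies.
In that case no true atom of $\D$ joins $N_{R_0}(a_i)$ to another piece, so $\iota$ maps $N_{R_0}(\vec a)$ isomorphically onto $N_{R_0}(\iota(\vec a))$.
Given such an $\iota$, the output on $\vec a$ has distribution $P_{\D^*}[\iota(\vec a)]$, which is within $2\varepsilon$ of $P_\D[\vec a]$ by locality.
The total error is at most $4\varepsilon$.
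\end{proof}

\section{Local inference without local generation}\label{Separation}

\emph{Fix $d\geq 9$. Unless stated otherwise, the databases in this section are the graphs of maximum degree at most $d$.}

Let $p>25$ be a prime and choose $\ell$ with $2^\ell\geq p^3$.
Fix a map $\lambda:\{0,1\}^\ell\to\F_p^\times$ whose fibres differ in size by at most one.
Let $\Int$ consist of $E$ and binary symbols $B_1,\dots,B_\ell$, and write $B(v,w)\in\{0,1\}^\ell$ for their truth values on $(v,w)$.
Every world labels the two ends of each edge $vw$ by reciprocal field elements,
\[s_{vw}:=\frac{\lambda(B(v,w))}{\lambda(B(w,v))},\qquad s_{wv}=s_{vw}^{-1}.\]
We call the set $\{s_{vw},s_{wv}\}$ the \emph{colour} of the edge.

\begin{definition}
A vertex $v$ is \emph{balanced} in a world if it has degree $d$ and
\begin{equation}\label{balance}
\sum_{w:\,E(v,w)}s_{vw}=0\qquad\text{and}\qquad\sum_{w:\,E(v,w)}s_{vw}^2=0.
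\end{equation}
It is \emph{good} if it is balanced and the edges of $N_2(v)$ have pairwise different colours.
\end{definition}

Both properties are expressed by quantifier-free queries about the at most $d^2+1$ elements of $N_2(v)$.
Let $\psi(x,y_1,\dots,y_d)$ be the quantifier-free formula stating that $y_1,\dots,y_d$ are distinct neighbours of $x$ whose labels $s_{xy_i}$ satisfy \eqref{balance}.
Let $(P)$ be the family induced by the MLN with the single formula $\psi$ and weight $\omega/d!$.
Thus
\[P_G(\X)\ \propto\ \exp\big(\omega\cdot\#\{\text{balanced vertices of }\X\}\big).\]

\begin{theorem}\label{main}
For every $d\geq 9$ there is a $\beta>0$ such that the following hold for all sufficiently large primes $p$.
\begin{enumerate}[label=(\alph*)]
\item\label{parta} For every $\omega\geq 0$, every graph $G$ of maximum degree at most $d$, every $k$-tuple $\vec a$ and every $R$,
\[\big\lVert P_G[\vec a]-P_{N_R(\vec a)}[\vec a]\big\rVert\leq p^{dk}\,2^{1-R}.\]
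Given access to the adjacency lists of $G$, the probability of any fixed quantifier-free query can be computed to within $\varepsilon$ by a number of arithmetic operations that is polynomial in $1/\varepsilon$ and independent of $G$.
\item\label{partb} Let $\omega\geq 3\ln p$, let $(\Gamma)$ be a generator of any radius $R$, and let $v$ be a vertex of such a graph $G$ for which $N_{R+2}(v)$ is a ball of radius $R+2$ in $T_d$. Then
\[P_G(v\text{ is good})\geq 1-\beta/2\qquad\text{and}\qquad\Gamma_G(v\text{ is good})\leq 1-\beta.\]
\end{enumerate}
In particular, for $\omega\geq 3\ln p$ the family $(P)$ is local, but even its restriction to forests is not locally generated.
\end{theorem}

Part \ref{partb} covers generators chosen with knowledge of $G$, for instance of its size.
On a $d$-regular graph of girth greater than $2R+5$, the discrepancy occurs at every vertex.

The proof is given in the next subsection.
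We first combine the theorem with Theorem \ref{growth}.

\begin{corollary}\label{boundary}
Let $\mathcal G$ be a class of graphs of bounded degree that is closed under topological minors and disjoint unions. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For all vocabularies, every local family on the databases with Gaifman graph in $\mathcal G$ is locally generated.
\item Some tree of maximum degree at most three is not in $\mathcal G$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (ii) and let $\Delta$ bound the degrees in $\mathcal G$.
For some $h$, no member of $\mathcal G$ contains a subdivision of the complete binary tree of height $h$.
Consider a breadth-first search tree of a ball of radius $R$.
Let the rank of a vertex be the largest height of a complete binary tree that has a subdivision, directed away from the root, in the subtree at that vertex.
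All ranks are less than $h$.
In any subtree the vertices of maximal rank form a path, since two incomparable ones would give a common ancestor of larger rank.
Induction on the rank bounds the size of the ball by $((\Delta+1)(R+1))^h$.
So Theorem \ref{growth} gives (i).

Now suppose that (ii) fails, and take $(P)$ from Theorem \ref{main} with $d=9$ and $\omega=3\ln p$.
Let $\Ext$ consist of binary symbols $E$ and $C$.
A \emph{cell} of a database $\D$ is a connected component of the relation $C$ with exactly seven elements.
Form a graph $G(\D)$ by joining distinct cells that are linked by an $E$-atom and then deleting all cells with more than nine neighbours.
Define $P'_\D$ by drawing a world from $P_{G(\D)}$ and giving $B_j(a,b)$ the value it has on the cells of $a$ and $b$, or `false' if one of the two lies in no remaining cell.
The $R$-neighbourhood of the cells of $\vec a$ is the same in $G(\D)$ and in $G(N_{7(R+3)}(\vec a))$, so $(P')$ is local.

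Any generator $(\Gamma')$ for these vocabularies gives a generator $(\Gamma)$ on graphs as follows.
Replace each vertex by a directed $C$-path on seven elements.
Such a path can receive nine further edges without any degree exceeding three, and we attach the edges of the vertex to these places in random order.
Run $(\Gamma')$ on the result with fresh randomness, and read $B_j(v,w)$ off the first elements of the paths of $v$ and $w$.
If $G$ is a forest, the database $\D$ so constructed has Gaifman graph in $\mathcal G$ and satisfies $G(\D)=G$.
So if $(P')$ were locally generated, the restriction of $(P)$ to forests would be too, contradicting Theorem \ref{main}.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}

We first compare $P_G$ with the uniform distribution $\pi$ on the worlds over $G$.
Until the end of the proof of Lemma \ref{goodlemma}, $\E$ denotes expectation under $\pi$.
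Let $V^*$ be the set of vertices of degree $d$.
For $v\in V^*$, orthogonality of characters gives
\[J_v:=p^2\,\mathbf 1[v\text{ is balanced}]-1=\sum_{(\alpha,\alpha')\in\F_p^2\setminus\{0\}}\ \prod_{w:\,E(v,w)}\chi\big(\alpha s_{vw}+\alpha' s_{vw}^2\big).\]
The factor $\exp(\omega\,\mathbf 1[v\text{ is balanced}])$ is a constant multiple of $1+\zeta J_v$, where
\[\zeta:=\frac{e^\omega-1}{p^2+e^\omega-1}\in[0,1).\]
For $W\subseteq V^*$, complex numbers $\vec z=(z_v)_{v\in V^*}$ and an event $\varphi$, put
\[Z(W):=\E\prod_{v\in W}(1+z_vJ_v),\qquad
\mu_\varphi(\vec z):=\frac{1}{Z(V^*)}\,\E\Big[\mathbf 1_\varphi\prod_{v\in V^*}(1+z_vJ_v)\Big].\]
Then $P_G(\varphi)=\mu_\varphi(\zeta,\dots,\zeta)$.
We abbreviate $J_S=\prod_{v\in S}J_v$ and $z_S=\prod_{v\in S}z_v$, and we set
\[\tau:=\frac{5}{\sqrt p},\qquad\eta:=p^2\tau^{d/2},\qquad\theta:=2^{d+2}\eta,\qquad\sigma:=\sum_{j\geq 1}(ed\,\theta)^j.\]
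Since $d\geq 9$, the number $\eta=5^{d/2}p^{2-d/4}$ tends to $0$ as $p\to\infty$, and so does $\sigma$.
\emph{We assume that $p$ is so large that $\sigma\leq 1/2$.}

Let $A$ be a set of vertices and $F$ a set of edges within $A$.
An \emph{$(A,F)$-event} is an event determined by the atoms $B_j(v,w)$ with $v,w\in A$ for which $vw$ is either in $F$ or not an edge.

\begin{lemma}\label{cancellation}
For every $(A,F)$-event $\varphi$ and every $S\subseteq V^*$,
\[\lvert\E[\mathbf 1_\varphi J_S]\rvert\leq\pi(\varphi)\,\tau^{-\lvert F\rvert}\,\eta^{\lvert S\rvert}.\]
\end{lemma}

\begin{proof}
Expand $J_S$ into fewer than $p^{2\lvert S\rvert}$ terms, one for each choice of non-zero pairs $(\alpha_v,\alpha'_v)$ for $v\in S$.
Put $(\alpha_w,\alpha'_w)=0$ for $w\notin S$.
Each term is the product, over the edges $vw$ meeting $S$, of the factors
\[\chi\big(\alpha_v s_{vw}+\alpha'_v s_{vw}^2+\alpha_w s_{vw}^{-1}+\alpha'_w s_{vw}^{-2}\big),\]
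and in no factor do all four coefficients vanish.
Under $\pi$, the label $s_{vw}$ takes each value with a probability between $(1-p^{-2})/(p-1)$ and $(1+p^{-2})/(p-1)$.
By Proposition \ref{weil}, the expectation of each factor has modulus at most $4\sqrt p/(p-1)+p^{-2}\leq\tau<1$.

The factors of edges outside $F$ are independent of each other and of everything else in the term, including $\mathbf 1_\varphi$.
At least $d\lvert S\rvert/2$ edges meet $S$, so there are at least $d\lvert S\rvert/2-\lvert F\rvert$ such factors.
The other factors have modulus one.
Each term therefore contributes at most $\pi(\varphi)\,\tau^{d\lvert S\rvert/2-\lvert F\rvert}$.
\end{proof}

The next lemma follows Dobrushin's inductive treatment of polymer expansions \cite{Dobrushin96}.

\begin{lemma}\label{zerofree}
If $\lvert z_v\rvert\leq 2$ for all $v$, then $Z(W)\neq 0$ and $\lvert Z(W\setminus\{v\})\rvert\leq 2\lvert Z(W)\rvert$ for all $v\in W\subseteq V^*$.
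Moreover, every $(A,F)$-event $\varphi$ satisfies
\begin{equation}\label{bound}
\lvert\mu_\varphi(\vec z)\rvert\leq 2^{\lvert A\rvert}\,\pi(\varphi)\Big(1+\tau^{-\lvert F\rvert}\big((1+\sigma)^{\lvert A\rvert}-1\big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Call $S\subseteq V^*$ \emph{attached to $A$} if every connected component of the subgraph induced on $S$ meets $A$.
Assigning each component to one of its elements in $A$ shows that
\begin{equation}\label{attached}
\sum_{\emptyset\neq S\text{ attached to }A}\theta^{\lvert S\rvert}\leq(1+\sigma)^{\lvert A\rvert}-1.
\end{equation}
Let $S^+$ consist of $S$ and all its neighbours, so that $\lvert S^+\rvert\leq(d+1)\lvert S\rvert$.
Every $T\subseteq W$ is uniquely the union of a set $S$ attached to $A$ and a set $T'\subseteq W\setminus(A\cup S^+)$.
No edge meeting $T'$ lies within $A$ or meets $S$, so $J_{T'}$ is independent of $\mathbf 1_\varphi J_S$.
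Expanding the product and summing over $T'$ gives
\begin{equation}\label{expansion}
\E\Big[\mathbf 1_\varphi\prod_{v\in W}(1+z_vJ_v)\Big]=\sum_{S\subseteq W\text{ attached to }A}z_S\,\E[\mathbf 1_\varphi J_S]\,Z\big(W\setminus(A\cup S^+)\big).
\end{equation}

We prove the first assertion by induction on $\lvert W\rvert$, starting from $Z(\emptyset)=1$.
Apply \eqref{expansion} to the sure event, with $A=\{v\}$ and $F=\emptyset$.
The term with $S=\emptyset$ is $Z(W\setminus\{v\})$.
For any other $S$, the induction hypothesis gives $\lvert Z(W\setminus S^+)\rvert\leq 2^{(d+1)\lvert S\rvert}\lvert Z(W\setminus\{v\})\rvert$.
By Lemma \ref{cancellation}, the corresponding term has modulus at most $\theta^{\lvert S\rvert}\lvert Z(W\setminus\{v\})\rvert$.
By \eqref{attached},
\[\lvert Z(W)-Z(W\setminus\{v\})\rvert\leq\sigma\,\lvert Z(W\setminus\{v\})\rvert\leq\tfrac12\lvert Z(W\setminus\{v\})\rvert,\]
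which completes the induction.

For \eqref{bound}, apply \eqref{expansion} with $W=V^*$.
The first assertion bounds $\lvert Z(V^*\setminus(A\cup S^+))\rvert$ by $2^{\lvert A\rvert+(d+1)\lvert S\rvert}\lvert Z(V^*)\rvert$.
After division by $Z(V^*)$, the term with $S=\emptyset$ has modulus at most $2^{\lvert A\rvert}\pi(\varphi)$, and any other term has modulus at most $2^{\lvert A\rvert}\pi(\varphi)\,\tau^{-\lvert F\rvert}\theta^{\lvert S\rvert}$.
Now sum using \eqref{attached}.
\end{proof}

We deduce locality by truncating a Taylor series, as in Barvinok's method \cite{Barvinok16,PatelR17}.

\begin{proof}[Proof of Theorem \ref{main}\ref{parta}]
Let $A$ be the set of entries of $\vec a$ and let $F$ be the set of all edges within $A$, so that $\lvert F\rvert\leq dk/2$.
Every quantifier-free query $\varphi$ about $\vec a$ is an $(A,F)$-event.
By Lemma \ref{zerofree}, the function $z\mapsto\mu_\varphi(z,\dots,z)=\sum_j b_jz^j$ is analytic on the disc $\lvert z\rvert\leq 2$, and it is bounded there by $(3\tau^{-d/2})^k\leq p^{dk}$.
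Cauchy's estimate gives $\lvert b_j\rvert\leq p^{dk}2^{-j}$, and therefore
\begin{equation}\label{truncation}
\Big\lvert P_G(\varphi)-\sum_{j\leq R}b_j\zeta^j\Big\rvert\leq p^{dk}2^{-R}.
\end{equation}

The number $b_j$ is the sum of the coefficients of the monomials of degree $j$ in the multivariate Taylor series of $\mu_\varphi$.
Consider a monomial involving exactly the variables indexed by $T$.
Its coefficient is unchanged if all other variables are set to zero, so it is the coefficient of the same monomial in
\begin{equation}\label{ratio}
\E\Big[\mathbf 1_\varphi\prod_{v\in T}(1+z_vJ_v)\Big]\Big/Z(T).
\end{equation}
If a component $T'$ of $T$ misses $A$, then by independence $Z(T')$ cancels from this quotient.
The quotient then does not depend on the variables indexed by $T'$, and the coefficient is zero.
So only sets $T$ attached to $A$ with $\lvert T\rvert\leq j$ contribute to $b_j$.
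They lie within distance $j-1$ of $A$, and \eqref{ratio} depends only on $\varphi$ and the edges meeting $T$.
Vertices within distance $R-1$ of $A$ keep all their edges in $N_R(\vec a)$.
Hence $b_0,\dots,b_R$ are the same for $G$ and for $N_R(\vec a)$, and applying \eqref{truncation} to both graphs gives the stated inequality.

For a fixed query, there are $2^{O(R)}$ sets $T$ attached to $A$ with $\lvert T\rvert\leq R$, and they can be listed by exploring $N_R(\vec a)$.
For each of them, the expectations in \eqref{ratio} involve $O(R)$ atoms, and there are at most $4^R$ monomials of degree at most $R$.
So $b_0,\dots,b_R$ can be computed by enumeration and division of truncated power series in $2^{O(R)}$ operations.
By \eqref{truncation}, $R=\log_2(1/\varepsilon)+O(1)$ suffices.
\end{proof}

\begin{lemma}\label{goodlemma}
As $p\to\infty$, $P_G(v\text{ is good})$ tends to $1$, uniformly in $G$, in $v\in V^*$ and in $\omega\geq 3\ln p$.
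\end{lemma}

\begin{proof}
Set all variables to $\zeta$, so that all factors $1+\zeta J_u$ are non-negative.
If $v$ is not balanced, its factor is $1-\zeta\leq 1/p$.
By Lemma \ref{zerofree},
\[P_G(v\text{ is not balanced})\leq(1-\zeta)\,Z(V^*\setminus\{v\})/Z(V^*)\leq 2/p.\]
The event $\varphi$ that two given distinct edges have the same colour is an $(A,F)$-event with $\lvert A\rvert\leq 4$, $\lvert F\rvert=2$ and $\pi(\varphi)\leq 3/p\leq\tau^2$.
So \eqref{bound} gives $P_G(\varphi)\leq 16\,(3/p+(1+\sigma)^4-1)$, which tends to $0$.
The number of pairs of edges in $N_2(v)$ is bounded in terms of $d$.
\end{proof}

We turn to generators.
Let $\rho$ be given by Proposition \ref{sparsegraphs} and put $\beta:=\rho/50$.
Note that $\beta$ does not depend on $p$.
For two worlds $\X$ and $\X'$ over the same graph, call an edge \emph{changed} if its labels differ between them.
Since the labels of an edge are reciprocal, they then differ at both ends.
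Let $h(\X,\X')$ be the number of vertices on changed edges.

\begin{lemma}\label{gap}
Let $G$ be a graph on $n$ vertices as in Proposition \ref{sparsegraphs}.
Suppose that all but at most $b$ vertices are good in both $\X$ and $\X'$.
Then $h(\X,\X')\leq 12b$ or $h(\X,\X')>\rho n$.
\end{lemma}

\begin{proof}
Let $v$ be good in both worlds.
By the first equation of \eqref{balance}, $v$ does not lie on exactly one changed edge.
If it lies on exactly two, their labels at $v$ have the same sum and the same sum of squares in both worlds.
As $p$ is odd, they also have the same product, so the two labels have been swapped.
Call such a vertex a \emph{swap vertex}.

No changed edge $vw$ joins two swap vertices.
Indeed, its colour in $\X'$ would equal the colour in $\X$ of the other changed edge at $v$, and also that of the other changed edge at $w$.
These are distinct edges of $N_2(v)$, contradicting that $v$ is good in $\X$.

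Write $h=h(\X,\X')$, let $t$ be the number of changed edges and let $y$ be the number of swap vertices.
The previous paragraph gives $2y\leq t$.
At least $h-b$ vertices on changed edges are good in both worlds, and each of them is a swap vertex or lies on at least three changed edges.
Counting ends of changed edges,
\[2t\geq 3(h-b)-y\geq 3(h-b)-t/2,\]
so $t\geq 12(h-b)/10$.
If $h\leq\rho n$, then also $t\leq 11h/10$, and hence $h\leq 12b$.
\end{proof}

A generator cannot respect this gap, because its output can be changed gradually.
This interpolation argument goes back to Gamarnik and Sudan \cite{GamarnikS17}.

\begin{proof}[Proof of Theorem \ref{main}\ref{partb}]
The inequality for $(P)$ holds for large $p$ by Lemma \ref{goodlemma}.

Whether $v$ is good in the output of $(\Gamma)$ is determined by $N_{R+2}(v)$ and the variables attached to its subsets.
So its probability, and its conditional probability given $U_\emptyset$, are the same for all $G$ and $v$ as in the statement.
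Suppose that the probability exceeds $1-\beta$.
Fix, for the rest of the proof, a value of $U_\emptyset$ for which the conditional probability also exceeds $1-\beta$.
Now let $G$ be a graph from Proposition \ref{sparsegraphs} of girth greater than $2R+5$, with vertex set $\{1,\dots,n\}$ for a large $n$.
Every vertex of $G$ is good with probability greater than $1-\beta$.

Group the variables $U_A$ with $A\neq\emptyset$ into $n$ independent blocks according to the least element of $A$.
Block $i$ affects only the labels of edges with an end within distance $R$ of $i$.
So there is a constant $K=K(d,R)$ such that changing one block affects the goodness of at most $K$ vertices, and changes edges with at most $K$ ends in total.

Take two independent copies of all the blocks.
For $0\leq i\leq n$, let $\X_i$ be the world generated from the second copy of the first $i$ blocks and the first copy of the others.
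All the $\X_i$ have the same distribution.
By the bounded differences inequality, with probability at least $1-(n+1)\exp(-2\beta^2n/K^2)$, each of them has at most $2\beta n$ vertices that are not good.
In that case Lemma \ref{gap} shows that none of the numbers $h_i:=h(\X_0,\X_i)$ lies in the interval $(48\beta n,\,50\beta n]$.
Since $h_0=0$ and $\lvert h_{i+1}-h_i\rvert\leq K<2\beta n$, it follows that $h_n\leq 48\beta n\leq n/5$.
Thus the expectation of $h_n$ is at most $n/5+o(n)$.

On the other hand, fix a vertex $v$ and a value $s\in\F_p^\times$.
As $w$ ranges over the neighbours of $v$, the events `$v$ is good and $s_{vw}=s$' are disjoint.
They have equal probabilities, because the automorphisms of the ball $N_{R+2}(v)$ permute the neighbours of $v$ transitively.
So $s_{vw}$ takes no value with probability more than $1/d+\beta\leq 1/2$.
As $\X_0$ and $\X_n$ are independent, every edge is changed between them with probability at least $1/2$.
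The expectation of $h_n$ is therefore at least $n/2$, a contradiction.
\end{proof}

\section{Infinite domains and graph limits}\label{Infinite}

Projective families extend to countable databases \cite[Section 5]{Weitkaemper23}, and locality allows the same for $T_d$.
A \emph{factor of i.i.d.}\ on $T_d$ is a random structure obtained by applying a measurable, automorphism-equivariant map to independent uniform labels on the vertices.
Every such factor is a limit in probability of factors in which each atom depends only on the labels within a bounded distance of its arguments, and these are generators.

\begin{corollary}\label{tree}
Let $d\geq 9$ and let $(P)$ be as in Theorem \ref{main}\ref{partb}.
There is an automorphism-invariant distribution $P_\infty$ on the expansions of $T_d$ such that
\[\big\lVert P_G[\vec a]-P_\infty[\vec b]\big\rVert\leq p^{dk}\,2^{2-R}\]
whenever $G$ has maximum degree at most $d$ and $(N_R(\vec a),\vec a)$ is isomorphic to $(N_R(\vec b),\vec b)$ for $k$-tuples $\vec a$ in $G$ and $\vec b$ in $T_d$.
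This distribution is not a weak limit of factors of i.i.d.
\end{corollary}

\begin{proof}
By Theorem \ref{main}\ref{parta}, the marginals of $(P)$ along any exhaustion of $T_d$ by finite subtrees converge, and the limits do not depend on the exhaustion.
By Kolmogorov's extension theorem they define an invariant distribution $P_\infty$.
Both $P_G[\vec a]$ and $P_\infty[\vec b]$ are within $p^{dk}2^{1-R}$ of $P_{N_R(\vec a)}[\vec a]$.
By Theorem \ref{main}\ref{partb}, a vertex is good with probability at least $1-\beta/2$ under $P_\infty$, and with probability at most $1-\beta$ under any weak limit of factors of i.i.d.
\end{proof}

So one distribution is realised approximately on \emph{all} $d$-regular graphs of large girth, and yet by no local algorithm.
This has a consequence for the limit theory of Hatami, Lov\'asz and Szegedy \cite{HatamiLS14}.
Every colouring of the vertices of a finite graph with $k$ colours determines the distribution of the coloured $R$-ball around a random vertex.
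A sequence of graphs of bounded degree \emph{converges locally--globally to the Bernoulli graphing of $T_d$} if, for all $k$ and $R$, the sets of these distributions converge in Hausdorff distance to the closure of the set obtained from factor of i.i.d.\ colourings of $T_d$.

\begin{corollary}\label{graphing}
For $d\geq 9$, no sequence of finite graphs converges locally--globally to the Bernoulli graphing of $T_d$.
\end{corollary}

\begin{proof}
Suppose that $(G_n)$ does.
Taking $k=1$ shows that for each $R$, a proportion $1-o(1)$ of the $R$-balls of $G_n$ are balls of $T_d$.
Deleting the edges at vertices of degree greater than $d$ therefore does not affect the convergence, and we assume that there are none.
By Lemma \ref{goodlemma}, for a suitable fixed $p$ each $G_n$ has a world in which a proportion at least $1-\beta/2-o(1)$ of the vertices are good.

We encode this world by a vertex colouring.
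Give the vertices names from $\{1,\dots,d^2+1\}$ so that vertices at distance one or two have different names.
Colour $v$ by its name together with a table from names to $\{0,1\}^\ell$ that sends the name of each neighbour $w$ to $B(v,w)$.
Any colouring by names and tables can be decoded in the same way, and goodness of a vertex is then a property of its coloured $2$-ball.
By convergence, some factor of i.i.d.\ colouring of $T_d$ makes a vertex good with probability greater than $1-\beta$.
So does a factor of bounded radius, contradicting Theorem \ref{main}\ref{partb}.
\end{proof}

The locality in Theorem \ref{main} is approximate, and the radius needed grows with the size of the query.
Our results do not decide what happens under the stronger assumption that $P_\D[\vec a]=P_{N_R(\vec a)}[\vec a]$ holds exactly, for one $R$ and tuples of all lengths.
This is related to the question of Lyons \cite{Lyons17} whether finitely dependent processes on trees are factors of i.i.d., and we leave it open:

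Is every family on graphs of bounded degree that is exactly local with a fixed radius locally generated?

\section{Related work}

Projectivity was studied for random graph models by Shalizi and Rinaldo \cite{ShaliziR13} and for statistical relational models by Jaeger and Schulte \cite{JaegerS18,JaegerS20}.
Malhotra and Serafini \cite{MalhotraS22} determined the projective two-variable MLNs.
Our starting point is the representation theorem for structured input in \cite{Weitkaemper23}, which is closely related to the results of Crane and Towsner \cite{CraneT18} and Ackerman \cite{Ackerman15} on relatively exchangeable structures.
All of this work concerns marginals that depend on the query elements alone.

The two positive results adapt established tools.
Blow-ups are standard in the characterisation of graph parameters that can be estimated from samples \cite{BorgsCLSV08}, and Austin and Tao \cite{AustinT10} use a random training set, much like our landmarks, in local repair algorithms.
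Cutting a sparse graph into small pieces by a local rule is the idea behind partition oracles \cite{HassidimKNO09}.

The closest work on the relation between local inference and local sampling is that of Feng and Yin \cite{FengY18}.
They prove a distributed version of the equivalence of counting and sampling \cite{JerrumVV86}, up to polylogarithmic factors, for self-reducible problems.
Recent local samplers likewise assume control of the model under conditioning, for instance coupling independence \cite{LocalSampling26}.
Theorem \ref{main} shows that without such an assumption, even exponentially accurate local inference on all inputs does not yield a sampler of bounded radius.
The distinction resembles the one between projectivity and $\sigma$-projectivity in \cite{Weitkaemper23}.

On \emph{random} instances, it is a familiar picture that a solution space can break into distant clusters while its marginals remain simple \cite{KrzakalaMRSZ07}.
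Bencs et al.\ \cite{BencsHLLR25} use zero-free regions to approximate the partition functions of random mean-field spin glasses throughout the second moment regime.
Austin, Bowen and Shriver \cite{AustinBS23} use the clustering of random low-density parity-check codes to obtain processes on trees that are far from Bernoulli.
Lemma \ref{gap} is a variant of the distance argument for expander codes \cite{SipserS96}, and zero-free regions for sparse linear systems were studied by Barvinok and Regts \cite{BarvinokR19}.
What is new in our construction is that the marginals are controlled on every input.
For a linear code, the characters contributed by the two ends of an edge can cancel, and whether they do depends on the global structure of the graph.
Reciprocal labels exclude such cancellation.

Gamarnik and Sudan \cite{GamarnikS17} showed that for large $d$ the Bernoulli graphing of $T_d$ is not the limit of random regular graphs.
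Kun and Thom \cite{KunT19} used Kazhdan's property (T) to construct graphings that are not local--global limits of any finite graphs.
Corollary \ref{graphing} shows that the Bernoulli graphing of a regular tree is already such an example.

\section{Conclusion}

The AHK representation ties size-independent inference to local generation, and we have determined how far this tie extends in two natural settings.
With access to random samples it persists, and projective families with random constants approximate every family that admits such inference.
With access to neighbourhoods it persists on classes of subexponential growth closed under disjoint unions, but it breaks on trees.
Theorem \ref{main} thus identifies a difference between formalisms that is invisible in the projective case: on sparse input, Markov logic networks can express families with size-independent inference that no local generative model approximates.
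The network we construct needs a very large prime and is not intended as a practical model.
Our lower bound concerns local generators, and whether the same family can be sampled by a global algorithm in polynomial time remains open.

\end{document}
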